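# THE WORST-CASE COMPLEXITY OF DANTZIG'S SIMPLEX RULE WITH POSITIVE SEMI-DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

We study the Simplex algorithm for semi-definite programs with $m$ equality constraints. A basis is a list of $m$ rank-one matrices, the entering matrix comes from a top eigenvector of the reduced cost (Dantzig's rule), and the ratio test is lexicographic. For normalized data, within $(12/\varepsilon)^m$ pivots the algorithm detects unboundedness or meets a relative tolerance $\varepsilon$ on the reduced cost, whatever the order of the matrices. Under Slater and solvability conditions, $O(\varepsilon^{-m})$ pivots give an $\varepsilon$-optimal solution. The exponent is asymptotically exact: for fixed large $m$ and every small $\varepsilon$, some well-conditioned program of order $O(m)$ needs $\Omega(\varepsilon^{-(m-8\sqrt m)})$ pivots from a suitable basis. Finally, Lasserre's face-based algorithm, run without its anti-jamming safeguard, converges to a non-optimal point on an open set of programs and starting points.

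KEYWORDS: Semi-definite programming, Simplex algorithm, Dantzig's rule, exchange methods, jamming

## 1. INTRODUCTION

Lasserre [11] carried the notions of basis, reduced cost and pivot over to semi-definite programming and built a Simplex-like algorithm on them. He warned that it might jam, added a safeguard to obtain asymptotic convergence, and left its efficiency open. Related algorithms are due to Pataki [12] and to Zhadan [15], who proves local convergence. In these works a basis is a face of the cone.

One may instead regard the program as a linear program (LP) with one column for each rank-one matrix, so that a basis is a list of $m$ columns (see [5], [6]). On the dual side this is the one-for-one exchange method, that is, Kelley's cutting-plane method [8] with every non-basic cut dropped at once. The usual convergence proofs need a Haar condition or strict convexity [6], [13]. Carasso [1] removed the Haar condition in best approximation for runs without degenerate steps, and Carasso and Laurent [2] treated degeneracy. Mere convergence is thus essentially classical.

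However, we know of no general bound on the number of pivots under Dantzig's rule. There are infinitely many bases, and a discarded column may come back, slightly altered, again and again. The LP bound of Kitahara and Mizuno [9] depends on the number of columns and on the smallest positive basic weight, so it does not apply.

For normalized data and the lexicographic ratio test, we obtain:

- *An upper bound.* Within $(12/\varepsilon)^m$ pivots, the algorithm detects unboundedness or meets a relative tolerance $\varepsilon$ on the reduced cost. Under Assumption A($r$) below, a quantitative Slater and solvability condition, $(48/(r\varepsilon))^m$ pivots give an $\varepsilon$-optimal solution.
- *A lower bound with asymptotically the same exponent.* For $m\ge14$ and every small $\varepsilon$, some program of order $O(m)$ needs $\Omega(\varepsilon^{-(m-8\sqrt m)})$ pivots from a suitable basis. It satisfies A($r$) with $r$ depending only on $m$. If no column is ever discarded, $O(\varepsilon^{-(m+1)/2})$ columns suffice. So, for large $m$, discarding the non-basic columns essentially squares the worst-case number of columns generated.
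- *An example of jamming.* Without its safeguard, the algorithm of [11] fails on an open set of programs with $3\times3$ matrices and starting points, although every iterate is non-degenerate.

## 2. NOTATION AND PRELIMINARIES

We use the following notation:

- $X$: the space of real symmetric $n\times n$ matrices, with $\langle x,x'\rangle=\operatorname{trace}(xx')$.
- $A$: a linear map from $X$ onto $\mathbb R^m$, with adjoint $A^*$.
- $a(v):=A(vv^T)$: the *column* of a unit vector $v\in\mathbb R^n$.
- $\hat a(v):=(a(v),v^Tcv)\in\mathbb R^{m+1}$: its *lifted column*, where $c\in X$ is the objective.

The program and its dual are
$$IP:\ \sup\{\langle c,x\rangle\mid Ax=b,\ x\succeq0\},\qquad IP^*:\ \inf\{b^Ty\mid A^*y-c\succeq0\}.$$
Throughout, the data are *normalized*: $\|\hat a(v)\|\le1$ for every unit vector $v$. This is achieved by multiplying $(A,b,c)$ by a positive constant, which does not affect the algorithm.

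A *basis* is a list of unit vectors $v_1,\dots,v_m$ with linearly independent columns. It is *feasible* if $b=\sum\lambda_ia(v_i)$ with $\lambda\ge0$, and its basic solution is then $\sum\lambda_iv_iv_i^T$. Its *multiplier* $y$ solves $y^Ta(v_i)=v_i^Tcv_i$ for all $i$, its *reduced cost* is $\pi:=c-A^*y$, and its value is $b^Ty$. The *gap* is $\sup IP-b^Ty$.

The algorithm is as follows.

**Step 0.** Start from a feasible basis $v_1^0,\dots,v_m^0$, and put $b(t):=b+\sum_kt^ka(v_k^0)$.

**Step 1.** If $\pi\preceq0$, stop: the basis is optimal. Otherwise let $v$ be a unit eigenvector for the largest eigenvalue $\lambda_{\max}(\pi)$.

**Step 2.** Write $a(v)=\sum d_ia(v_i)$ and $b(t)=\sum\lambda_i(t)a(v_i)$. If $d\le0$, stop: $IP$ is unbounded. Otherwise replace $v_i$ by $v$, where $i$ minimizes $\lambda_i(t)/d_i$ over $d_i>0$ for all small $t>0$. Go to Step 1.

Step 2 is the lexicographic rule of [3]. At each basis of the run, all $\lambda_i(t)$ are positive for small $t>0$, and each pivot strictly increases $b(t)^Ty$.

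ASSUMPTION A($r$): *$IP$ has an optimal solution of trace at most 1, and every $b'$ with $\|b'-b\|\le r$ equals $Ax'$ for some $x'\succeq0$ of trace at most 1.*

Every solvable, strictly feasible program satisfies A($r$) for some $r\in(0,1]$ after $b$ is rescaled.

## 3. CONVERGENCE OF THE SIMPLEX ALGORITHM

### 3.1. Exchange Sequences

Let $0<\delta\le1$. An *exchange sequence of rank $j$ and depth $\delta$* consists of points $z_0,\dots,z_N\in\mathbb R^{j+1}$ and sets $B_0,\dots,B_N$, each made of $j$ linearly independent vectors of norm at most 1 in $\mathbb R^{j+1}$, such that:

(i) $B_{k+1}$ is obtained from $B_k$ by replacing one vector with a vector at distance at least $\delta$ from $\operatorname{span}B_k$;

(ii) $z_k$ is a combination of $B_k$ with strictly positive coefficients;

(iii) $z_0,\dots,z_N$ lie on an affine line, in this order.

THEOREM 3.1. *Every such sequence satisfies $N+1\le(12/\delta)^j$.*

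*Proof.* We use induction on $j$. If $j=0$ then $N=0$, so let $j,N\ge1$.

Suppose that $i\ge1$ vectors belong to all of $B_k,\dots,B_{k'}$. Projecting onto their orthogonal complement gives an exchange sequence of rank $j-i$ and depth $\delta$. Hence
$$k'-k+1\le(12/\delta)^{j-i}.\tag{1}$$

Since $z_k\ne0$ and $z_{k+1}\notin\operatorname{span}B_k$, the line misses the origin. The angles $\varphi_k$ between $z_0$ and $z_k$ therefore satisfy $0=\varphi_0<\dots<\varphi_N<3.2$.

Fix $k$ and list $B_k$ by age as $u_1,\dots,u_j$, oldest first. Let $k_i$ be the least index such that $u_i$ belongs to all of $B_{k_i},\dots,B_k$. By (1), at most $(12/\delta)^{j-1}$ indices $k$ have $k_1=0$.

Suppose now that $k_1\ge1$, and write $z_k/\|z_k\|=\sum\lambda_iu_i$. A unit normal to $\operatorname{span}B_{k_i-1}$ is orthogonal to $u_1,\dots,u_{i-1}$ and to $z_{k_i-1}$. Its scalar product with $u_i$ has modulus at least $\delta$. Taking its scalar product with $z_k/\|z_k\|$ gives
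$$\delta\lambda_i\le\omega_i+\sum_{h>i}\lambda_h,\qquad\omega_i:=\varphi_k-\varphi_{k_i-1}.$$
Thus $\sum_{h\ge i}\lambda_h\le\omega_i/\delta+(2/\delta)\sum_{h>i}\lambda_h$, and so
$$1\le\sum_i\lambda_i\le\tfrac12\sum_i(2/\delta)^i\omega_i.$$
Since $\sum_i2^{-i}<1$, there is an $i$ with $\omega_i>d_i:=2(\delta/4)^i$.

The interval $(\varphi_{k_i-1},\varphi_k]$ then contains a positive multiple $g$ of $d_i$. Charge $k$ to the pair $(i,g)$. If $k(g)$ is the first index with $\varphi_{k(g)}\ge g$, then $k_i\le k(g)\le k$. So the $i$ vectors $u_1,\dots,u_i$ belong to all of $B_{k(g)},\dots,B_k$. By (1), each pair $(i,g)$ is charged at most $(12/\delta)^{j-i}$ times.

For given $i$ there are fewer than $1.6(4/\delta)^i$ values of $g$. Therefore
$$N+1\le(12/\delta)^j\Big(\frac1{12}+1.6\sum_{i\ge1}3^{-i}\Big)\le(12/\delta)^j.\qquad\square$$

### 3.2. The Number of Pivots

THEOREM 3.2. *Let $0<\varepsilon\le1$.*

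*(a) In fewer than $(12/\varepsilon)^m$ pivots, the algorithm detects unboundedness or reaches a basis with*
$$\lambda_{\max}(\pi)\le\varepsilon\sqrt{1+\|y\|^2}.\tag{2}$$

*(b) Under A($r$), it reaches a gap of at most $\varepsilon$ in fewer than $(48/(r\varepsilon))^m$ pivots.*

*Proof.* (a) Consider $N$ consecutive pivots made from bases that violate (2). Fix $t>0$ so small that all $\lambda_i(t)$ are positive at the $N+1$ bases involved. Let $B_k$ be the set of lifted columns of the $k$-th basis, and let $z_k:=(b(t),b(t)^Ty_k)$. Conditions (ii) and (iii) hold.

The hyperplane $\operatorname{span}B_k$ has normal $(-y_k,1)$. The entering lifted column is therefore at distance $\lambda_{\max}(\pi)/\sqrt{1+\|y_k\|^2}>\varepsilon$ from it, and Theorem 3.1 applies.

(b) Apply (a) with tolerance $r\varepsilon/4$. At the basis obtained, put $e:=\max(0,\lambda_{\max}(\pi))$. By A($r$), there is $x'\succeq0$ of trace at most 1 with $y^TAx'=y^Tb-r\|y\|$. Since $b^Ty\le\sup IP\le1$,
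$$e\ge\langle\pi,x'\rangle=\langle c,x'\rangle-b^Ty+r\|y\|\ge r\|y\|-2.$$
Hence $e\le(r\varepsilon/4)(1+\|y\|)\le(\varepsilon/4)(e+3)$, which gives $e\le\varepsilon$. For an optimal $x^*$ of trace at most 1, the gap equals $\langle\pi,x^*\rangle\le e$. □

*Analogy with standard LP.* The proof of (a) uses nothing about matrices. It applies to any finite or semi-infinite LP with $m$ rows and normalized columns, and to any rule that only admits columns with reduced cost above the tolerance in (2). The bound depends neither on $b$ nor on the number of columns.

### 3.3. Keeping All the Columns

For comparison we record what Dudley's packing argument [4] gives for Kelley's method.

PROPOSITION 3.3. *Suppose every generated column is kept, and $y$ is an optimal multiplier of the LP over the columns kept. Then at most $(3/\sqrt\varepsilon)^{m+1}$ columns are generated before (2) holds.*

*Proof.* Let $\nu_k$ be the unit vector along $(-y_k,1)$, and let $u_k$ be the generated lifted column. It maximizes $\nu_k^T\hat a(v)$. For $k<h$ we have $\nu_h^Tu_h>\varepsilon$, $\nu_h^Tu_k\le0$ and $\nu_k^T(u_k-u_h)\ge0$. Hence $(\nu_h-\nu_k)^T(u_h-u_k)>\varepsilon$. The points $\nu_k+u_k$ are therefore $2\sqrt\varepsilon$-separated. They lie in the ball of radius 2, and we conclude by comparing volumes. □

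## 4. A LOWER BOUND

THEOREM 4.1. *Fix integers $L,\ell\ge1$, $p\ge2$ and $m\ge L(\ell+3)+2\ell$. There are constants $r,\kappa>0$ such that, for every small $\varepsilon>0$, there exist*

- *a normalized block-diagonal program with $m$ constraints, of order $O(m+L^2+Lp)$, that satisfies A($r$), and*
- *a feasible basis from which the algorithm needs at least $\kappa\,\varepsilon^{-L\ell(1-1/p)}$ pivots to reach a gap of at most $\varepsilon$.*

*This holds however ties are broken in Step 1, provided $v$ is supported in one block.*

COROLLARY 4.2. *For $m\ge14$, Theorem 4.1 holds with order $O(m)$ and an exponent of at least $m-8\sqrt m$.*

*Proof.* Take $L=\ell=p=q$, the largest integer with $q^2+5q\le m$. Then $m\le q^2+7q+5$ and $q\le\sqrt m-1$. The exponent is $q^2-q\ge m-8q-5\ge m-8\sqrt m$. □

The construction has three parts, governed by a large integer $M$ of order $1/\varepsilon$.

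- The multiplier circles a triangle while its objective rises by steps of size $\tau\approx M^{-\ell}$.
- Each step ends outside the triangle, at a distance of order $\tau$. A chain of $\ell$ auxiliary variables magnifies this violation until Dantzig's rule reacts to it.
- $L$ copies are nested, in the spirit of Klee and Minty [10], so that each turn of one copy restarts the next. A waiting copy occupies only one of its three chains, so the other two can be shared.

The mechanism differs from that of Nemirovskii's slow example for Kelley's method [7, Ch. XV], since it relies on cuts being discarded.

### 4.1. The Dual View

We specify the program through the affine map $S(y)=A^*y-c$. A unit vector $v$ defines the *cut* $g_v(y):=v^TS(y)v\ge0$, and the multiplier is the point where the basic cuts are tight.

In our program, $b$ is a positive multiple of the first coordinate vector, and $a(v_k^0)$ is a positive multiple of the $k$-th. For small $t$, the function $b(t)^Ty$ thus compares points lexicographically. For the current multiplier $y$ and any $y'$,
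$$b(t)^T(y'-y)=\sum_i\lambda_i(t)g_{v_i}(y').$$
This gives two facts.

**(F1)** The multiplier is the lexicographically smallest point satisfying the basic cuts.

**(F2)** A pivot increases the multiplier lexicographically, and the new multiplier satisfies all the cuts of the old basis.

For the second part of (F2), take for $y'$ the new multiplier. Only the term of the leaving cut remains in the sum, and the left-hand side is positive.

### 4.2. The Program

Constants may depend on $m,L,\ell,p$ but not on $M$, and $M$ is always assumed large enough. The *violation* of a scalar or matrix constraint $G\succeq0$ is $-\lambda_{\min}(G)$.

We write $\xi=(\xi_1,\xi_2,\xi_3)$ for points with $\xi_1+\xi_2+\xi_3=1$, with subscripts read modulo 3. The triangle $\Delta=\{\xi\ge0\}$ has vertices $e_1,e_2,e_3$. Put
$$\sigma:=(0,\tfrac34,\tfrac14),\qquad\rho(\xi):=\max_k(\xi_k-\sigma_k),\qquad(t_1,t_2,t_3):=(\xi_1,\tfrac43\xi_2,\xi_3).$$

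**The matrix blocks.** Index $\mathbb R^p$ by $0,\dots,p-1$. Let $D=\operatorname{diag}(0,1,\dots,1)$. Let $J$ have entries $1/4$ next to the diagonal and zeros elsewhere, so that $\|J\|\le1/2$. For small $\eta$, the smallest eigenvalue $\lambda$ of $D+\eta J$ is simple, with an analytic unit eigenvector $v(\eta)$ such that $v(0)=(1,0,\dots,0)$.

The eigenvector equations are $(1-\lambda)v_k=-\frac\eta4(v_{k-1}+v_{k+1})$ for $k\ge1$, with $v_p:=0$. By induction on $k$ they give $v_k,\dots,v_{p-1}=O(\eta^k)$, and then $v_0v_k=(-\eta/4)^k(1+O(\eta))$. A combination of these products can match any Taylor expansion through degree $p-1$. Fix a symmetric matrix $H$ such that
$$v(\eta)^THv(\eta)=\eta\,\big(1+v(\eta)^TJv(\eta)\big)+O(\eta^p).\tag{3}$$
Fix an integer $\Gamma\ge10(5+\|H\|)$, put $\tau:=300\,\Gamma M^{-\ell}$, and define
$$G_j(\eta,\xi):=\eta(I+J)+t_j(D-\Gamma I)-(1-t_j)H-\tau(3+\xi_{j+2})I.$$
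For $0\le\eta\le2$ and $\xi\in\Delta$ we have $\|G_j+\Gamma t_jI\|\le\Gamma/10$. On that set, therefore,
$$\text{the violation of }G_j\text{ lies within }\Gamma/10\text{ of }\Gamma t_j.\tag{4}$$
Fix an integer $\Lambda\ge20$ such that $G_j\succeq I$ whenever $\eta\ge\Lambda/5$ and $\xi\in[-1,2]^3$.

A *cut of type $j$ and height $\alpha$* is a positive multiple of an inequality
$$\eta\ge\alpha+\gamma\xi_j+\beta\xi_{j+2},\qquad0.9\tau\le\beta\le1.1\tau,\quad\beta\le\gamma\le2\Gamma.\tag{5}$$

LEMMA 4.3. *There is a constant $\kappa_1>0$ with the following property. At a point with $t_j=1$ and $0\le\eta=\eta_0\le\kappa_1\tau^{1/p}$, the lowest eigenvector of $G_j$ gives a cut of type $j$ with $\gamma>\beta$ and height in $[\eta_0+2\tau,\eta_0+4\tau]$.*

*Proof.* At this point $G_j$ differs from $D+\eta_0J$ by a multiple of $I$, so the eigenvector is $v=v(\eta_0)$. Put $w:=1+v^TJv=1+O(\eta_0)$. Expanding $v^TG_jv\ge0$ gives (5) with
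$$\beta=\frac\tau w,\qquad\gamma\xi_j=\frac{\Gamma-v^TDv-v^THv}{w}\,t_j,\qquad\alpha=\frac{v^THv+3\tau}{w}.$$
By (3), $\alpha=\eta_0+3\tau/w+O(\eta_0^p)$. Choose $\kappa_1$ so that the last term is at most $\tau/2$ in modulus. □

**The variables.** Each *level* $i=1,\dots,L$ has variables $(\eta^i,\xi^i)$, and we set $\xi^0:=\sigma$. There are also $L+2$ *banks*, each with $\ell$ variables $s_1,\dots,s_\ell$, and we set $s_0:=0$. Each pair $(i,1)$ has a bank of its own. All pairs $(i,2)$ share one bank, and all pairs $(i,3)$ share another.

The coordinates of $y$ are, in order:

- $\eta^i/M,\ \xi^i_1,\ \xi^i_2$ for $i=1,\dots,L$;
- the negatives of the bank variables;
- unused variables that bring the total to $m$.

**The constraints.** The *soft* constraints of level $i$ are

- (S1) $G_j\big(\eta^i+\Lambda(\xi_2^{i-1}-\frac34),\ \xi^i\big)\succeq0$ for $j=1,2,3$;
- (S2) the *stop*, $8\Gamma(\frac34-\xi^i_2)\ge0$.

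The *hard* constraints are

- (H1) the *floors*, $\eta^i-\tau(\xi^i_1+\xi^i_2)\ge0$;
- (H2) the *links* of $(i,j)$, namely $M(s_{k-1}+\xi^i_j)-s_k\ge0$ for $k=1,\dots,\ell$, in the bank of $(i,j)$;
- (H3) $s_k\ge0$ and $1-s_k\ge0$ in every bank;
- (H4) $48\xi^i_j+1-16(\xi^h_k-\sigma_k)\ge0$ for $0\le h<i$ and all $j,k$;
- (H5) $M(2\pm y_k)\ge0$ for all $k$.

The floor is a cut of type 2 and height 0.

Suppose all hard violations are at most $\theta\ge0$. Then (H5) bounds the $\xi^i$, and (H1) bounds the $\eta^i$ from below. Since $I+J\succ0$, all soft violations are at most $C_0(1+\theta)$ for an integer constant $C_0\ge1$. Put $W:=400C_0$.

Multiply the soft constraints of level $i$ by the weight $W^i$, and the hard constraints by $W^{L+1}$. Let $S(y)$ be the resulting block-diagonal matrix divided by $C_1M$, where the integer constant $C_1$ normalizes the data. Its order is $O(m+L^2+Lp)$. Step 1 selects a block with the largest weighted violation.

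Finally, let $b:=(r,0,\dots,0)$ with $r$ a small constant. The initial basis consists of the cuts $M(2+y_k)\ge0$.

### 4.3. Queries

An *$i$-query* is an iterate at which the algorithm stops or selects a soft cut of level at most $i$. Since $IP^*$ is feasible (see (F3) below, with $i=0$), the algorithm can only stop with $S(y)\succeq0$.

At a query, let $\theta$ be the positive part of the largest hard violation. Then $W\theta\le C_0(1+\theta)$, and hence
$$\text{all hard violations are at most }\mu:=1/200,\ \text{ and all soft violations are less than }W.\tag{6}$$
Consequently, if a soft constraint of level $i$ has violation at least 1 at an $i$-query, the entering cut comes from the most violated soft constraint of level $i$.

Call values of the first $i$ levels *admissible* if $\xi^1=\dots=\xi^{i-1}=\sigma$, $\xi^i\in\Delta$, and $\eta^1,\dots,\eta^i$ are at most 1 and satisfy their floors. Complete such values by setting $\eta^h=2\Lambda$ and $\xi^h=(\frac13,\frac13,\frac13)$ for $h>i$, and all remaining variables to zero. The completed point satisfies every hard constraint and every soft constraint of level greater than $i$. Together with (F1) and (F2), this gives:

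**(F3)** If admissible values satisfy the basic soft cuts of levels at most $i$, they bound the first $3i$ coordinates of the multiplier lexicographically from above. In particular, if the first $i$ levels of the multiplier are admissible, they stay fixed up to and including the next $i$-query.

LEMMA 4.4. *Consider an $i$-query with $\xi^1=\dots=\xi^{i-1}=\sigma$ and $\eta^i\le1$. Write $\xi=\xi^i$.*

*(a) $\xi_j\ge-M^{-\ell}$ for all $j$.*

*(b) Suppose two coordinates of $\xi$ have modulus at most $1/100$. Then there is $Z\subseteq\{1,2,3\}$ such that, for $j\in Z$, we have $\xi_j=0$ and the basic cuts imply the inequality $\xi^i_j\ge0$. Moreover, the basis contains at least $3-|Z|$ cuts from (S1), (S2) and (H1) of level $i$.*

*Proof.* We first show that if $\rho(\xi)\ge1/8$, no link of another level on a shared bank is basic. For $h>i$, (H4) and (6) give $\xi^h_j\ge1/50$. For $h<i$ and $j=2,3$ we have $\xi^h_j\ge1/4$. The value of such a link is therefore at least $M(1/50-\mu)-1-\mu>0$.

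(a) Let $\xi_j<0$. If $j\in\{2,3\}$ then $\rho(\xi)\ge1/8$, and if $j=1$ the bank is not shared. In both cases the only basic links in the bank of $(i,j)$ are those of level $i$.

Each $s_k$ has a basic upper bound, since otherwise increasing $s_k$ alone would contradict (F1). Suppose $s_{k-1}\le0$. The $k$-th link and (6) give $s_k\le\mu$, so the upper bounds in (H3) and (H5) are slack and the link is tight. By induction, $s_k\le M^k\xi_j<0$ for all $k$. Since $s_\ell\ge-\mu$, (a) follows.

(b) Here $1/8<\rho(\xi)<17/16$. Let $Z$ be the set of $j$ such that, for some $k$, the basis contains the first $k$ links of $(i,j)$ and the cut $s_k\ge0$ in that bank. These cuts imply $\xi_j^i\ge0$. Because they are tight, $\xi_j=0$.

Suppose the last assertion fails. Then $(\eta^i,\xi^i)$ can be moved along a line on which $\xi^i_j=0$ for $j\in Z$ and the basic cuts from (S1), (S2), (H1) of level $i$ stay tight. Move slightly in the lexicographically decreasing direction, to $(\eta',\xi')$. We extend this to a point that satisfies every basic cut, contradicting (F1).

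Leave the levels $h<i$, their own banks and the unused variables unchanged. For $h>i$, take $\eta^h=2\Lambda$ and $\xi^h=(\frac13,\frac13,\frac13)$, with zeros in their own banks. Constraints (H4) and (H5) of level $i$ were slack and still hold. Constraints (H4) of the deeper levels hold because $\rho(\xi')<17/16$, and their soft constraints and floors hold by the choice of $\Lambda$.

It remains to fill the three banks of level $i$. Their lower bounds in (H5) are not basic, by (6). If $\xi'_j\ge0$, take $s=0$. If $\xi'_j<0$, then $j\notin Z$. Let $k$ be the first non-basic link of $(i,j)$, with $k=\ell+1$ if there is none. Make the links before $k$ tight and put $s_k=\dots=s_\ell=1$. The only cuts of (H3) that fail are $s_h\ge0$ for $h<k$, and they are not basic because $j\notin Z$. □

### 4.4. Counting the Pivots

Put $T:=\lfloor\kappa_1\tau^{1/p-1}/15\rfloor$. Say that level $i$ is *reset* if the first $i-1$ levels are admissible with $\xi^1=\dots=\xi^{i-1}=\sigma$, and no cut from (S1) of level $i$ is basic.

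LEMMA 4.5. *Starting from an iterate at which level $i$ is reset, the algorithm makes at least $T^{L-i+1}$ pivots during which $\eta^i\le1$ and no soft cut of level less than $i$ enters.*

*Proof.* We use downward induction on $i$. By (F3), the first $i-1$ levels stay fixed until one of their soft cuts enters. During that time (S1) reads $G_j(\eta,\xi)\succeq0$, where $(\eta,\xi):=(\eta^i,\xi^i)$.

A *stage* starts at the reset, or just after a cut from (S1) of level $i$ enters, and it ends at the next $i$-query. Its *current cut* $q$ is the floor in the first case and the entering cut in the second. We maintain the following invariant:

> $q$ has some type $j$ and height $\alpha\ge0$. The only other soft cuts of level $i$ that may be basic are the stop, if $j=2$, and the previous current cut $q^-$. The latter has type $j-1$ and height at most $\alpha-2\tau$.

The invariant holds for the first stage, which has no $q^-$.

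*i) The height stays below $\alpha$.* The point $(\alpha,e_{j+1})$ satisfies all the cuts in the invariant, as well as the floor. By (F3), $\eta\le\alpha$ throughout the stage. If no further $i$-query ever occurs, here or in iv) below, the run is infinite and we are done. So consider the query that ends the stage.

*ii) The cut $q$ is basic at this query.* In the first stage, (F1) requires some basic cut to bound $\eta$ from below. The bound in (H5) is slack by (6), so this cut is the floor.

In a later stage, suppose $q$ has left the basis. The value of $(\eta,\xi)$ at the previous query is admissible and satisfies all the remaining basic soft cuts. By (F3) it bounds the present value lexicographically from above. But $(\eta,\xi)$ changed when $q$ entered, so by (F2) it has strictly increased, a contradiction.

*iii) The query is at $(\alpha,e_{j+1})$.* Since $q$ is tight, $\gamma\xi_j+\beta\xi_{j+2}=\eta-\alpha\le0$. By Lemma 4.4(a) and the choice of $\tau$,
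$$|\xi_j|,\ |\xi_{j+2}|\le1/100,\qquad\eta\ge\alpha-\tau/100.$$
Hence the stop is not basic, and the floor is not basic unless it is $q$. Apply Lemma 4.4(b), noting that $Z\subseteq\{j,j+2\}$.

If $\xi_{j+2}>0$, then $\xi_j<0$ and $Z$ is empty. The lemma then requires three cuts, but only $q$ and $q^-$ are available. So $\xi_{j+2}\le0$.

The right-hand side of $q^-$ is now at most $\alpha-2\tau+1.1\tau\,\xi_{j+1}<\eta$, so $q^-$ is not basic. Only $q$ remains, and therefore $Z=\{j,j+2\}$. Thus $(\eta,\xi)=(\alpha,e_{j+1})$, and the basic cuts imply $\xi_j\ge0$ and $\xi_{j+2}\ge0$.

*iv) The next stage.* If $j+1$ is 1 or 3, then by (4) and (6) the entering cut comes from $G_{j+1}$, at a point with $t_{j+1}=1$. Lemma 4.3 gives the invariant for the next stage.

If $j+1=2$, the stop has violation $2\Gamma$. By (4) it is the most violated soft constraint of level $i$, so it enters. By (F2), the new multiplier satisfies $q$, $\xi_1\ge0$, $\xi_3\ge0$ and $\xi_1+\xi_3=1/4$. Hence
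$$\eta\ge\alpha+\beta/4+(\gamma-\beta)\xi_1.$$
Applying (F3) to $(\alpha+\beta/4,\sigma)$ gives $\eta\le\alpha+\beta/4$. Since $\gamma>\beta$, this single pivot takes level $i$ exactly to $(\alpha+\beta/4,\sigma)$.

If $i<L$, level $i+1$ is now reset. Indeed, at the query we had $\xi^i=e_2$, and (6) gave $\eta^{i+1}\ge-1$ and $\xi^{i+1}\in[-1,2]^3$. The first argument of its blocks (S1) was at least $\Lambda/4-1\ge\Lambda/5$. These blocks were therefore positive definite, and none of their cuts was basic.

By induction, at least $T^{L-i}$ pivots precede the next $i$-query. For $i=L$ we count the pivot of the stop instead. By (F3), that query still has $(\eta,\xi)=(\alpha+\beta/4,\sigma)$, where $(t_1,t_2,t_3)=(0,1,\frac14)$. By (4) a cut from $G_2$ enters, and Lemma 4.3 again gives the invariant.

*v) The count.* The height rises by less than $5\tau$ per stage. During the first $3T$ stages it is at most $\kappa_1\tau^{1/p}\le1$, so Lemma 4.3 applies throughout. The types run through $2,3,1,2,\dots$, so the stop enters after every third stage. This gives at least $T\cdot T^{L-i}$ pivots. □

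*Proof of Theorem 4.1.* Level 1 is reset at the initial basis. By Lemma 4.5, $b^Ty=r\eta^1/M\le r/M$ for at least $T^L$ pivots, and $T^L$ is at least a constant times $M^{L\ell(1-1/p)}$.

A feasible point of $IP^*$ has $\xi^1\in\Delta$ and $\eta^1\ge0$, by (H1)–(H3). Some $t_j$ is at least $1/3$, so (4) forces $\eta^1>2$. Hence $\inf IP^*\ge2r/M$.

Let $\bar y$ have $\eta^i=2\Lambda$ and $\xi^i=(\frac13,\frac13,\frac13)$ at every level, all bank variables equal to $\frac12$, and unused variables zero. Then $S(\bar y)\succeq I/(2C_1M)$. By Slater's theorem, $IP$ has an optimal solution $x^*$ and there is no duality gap. Moreover,
$$\operatorname{trace}(x^*)\le2C_1M\langle x^*,S(\bar y)\rangle\le2C_1M\,b^T\bar y=4C_1\Lambda r.$$
The columns of (H5) are $\pm W^{L+1}/C_1$ times the coordinate vectors. So both parts of A($r$) hold for a small constant $r$.

The gap is at least $r/M$ during the pivots counted above. Take $M=\lfloor r/(2\varepsilon)\rfloor$. □

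*Remark 4.1:* The lower bound is not an artefact of degeneracy. Given a finite run, replace $b$ by $b(t)$ with a small real $t>0$. The same bases then form a run in which every pivot is non-degenerate.

*Analogy with standard LP.* An LP of fixed size has a bounded number of bases. Here $L=\ell=1$ and $p=2$ already give programs of fixed order, with $m=6$, that need $\Omega(\sqrt M)$ pivots. The Taylor coefficients in (3) are rational, so the data can be taken rational with $O(\log M)$ digits. The number of pivots is thus exponential in the length of the input, even in fixed dimension.

## 5. CONCLUSION

With rank-one bases and the lexicographic ratio test, Dantzig's rule needs no anti-jamming device. Under A($r$) with $r$ small in terms of $m$, its worst-case exponent in $1/\varepsilon$ lies between $m-8\sqrt m$ and $m$. Our slow programs depend on $\varepsilon$, so the sharp asymptotic rate on a single fixed program remains open, as does the exact lower-order term in the exponent. The Appendix shows that convergence can fail altogether when the basis is a face.

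## References

1. C. Carasso, *Étude de l'algorithme de Rémès en l'absence de conditions de Haar*, Numer. Math., 20 (1972), pp. 165–178.
2. C. Carasso and P. J. Laurent, *Un algorithme de minimisation en chaîne en optimisation convexe*, SIAM J. Control Optim., 16 (1978), pp. 209–235.
3. G. B. Dantzig, A. Orden and P. Wolfe, *The generalized simplex method for minimizing a linear form under linear inequality restraints*, Pacific J. Math., 5 (1955), pp. 183–195.
4. R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.
5. D. Goldfarb, *The simplex method for conic programming*, CORC Technical Report, Columbia University, 2002.
6. R. Hettich and K. O. Kortanek, *Semi-infinite programming: theory, methods, and applications*, SIAM Review, 35 (1993), pp. 380–429.
7. J. B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer-Verlag, 1993.
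8. J. E. Kelley, *The cutting-plane method for solving convex programs*, J. SIAM, 8 (1960), pp. 703–712.
9. T. Kitahara and S. Mizuno, *A bound for the number of different basic solutions generated by the simplex method*, Math. Program., 137 (2013), pp. 579–586.
10. V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, 1972, pp. 159–175.
11. J. B. Lasserre, *Linear programming with positive semi-definite matrices*, Math. Problems in Engineering, 2 (1996), pp. 499–522.
12. G. Pataki, *Cone-LP's and semidefinite programs: geometry and a simplex-type method*, Lecture Notes in Computer Science, 1084 (1996), pp. 162–174.
13. D. M. Topkis, *Cutting-plane methods without nested constraint sets*, Oper. Res., 18 (1970), pp. 404–413.
14. P. Wolfe, *On the convergence of gradient methods under constraint*, IBM J. Res. Develop., 16 (1972), pp. 407–411.
15. V. Zhadan, *Two-phase simplex method for linear semidefinite optimization*, Optim. Lett., 13 (2019), doi:10.1007/s11590-018-1333-z.

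## APPENDIX

We exhibit a zigzag, in the sense of Wolfe [14], for the algorithm of [11] without its safeguard. Identify quadratic forms in $(v_0,v_1,v_2)$ with symmetric matrices, and put
$$q=v_1^2+3v_1v_2+v_2^2,\qquad f_j=v_0v_j-q-\tfrac34v_j^2\quad(j=1,2).$$
Consider
$$\sup\{-\langle q,x\rangle\mid\operatorname{trace}(x)=1,\ \langle f_1,x\rangle=\langle f_2,x\rangle=0,\ x\succeq0\}.\tag{7}$$

Let $U$ be a plane such that $A$ is bijective on the matrices with range in $U$, and let $x(U)$ be the solution of $Ax=b$ among them. If $x(U)\succeq0$ has rank 2, it is a non-degenerate basic solution in the sense of [11]. Its reduced cost is the form $\pi=c-A^*y$ that vanishes on $U$.

For the planes used below, $\pi$ has one positive eigenvalue, one negative eigenvalue, and a kernel contained in $U$. Every spectral choice of entering matrix in [11, Section 3.5] therefore gives the same direction $ww^T-N$. Here $w$ is the top eigenvector of $\pi$, and $N$ is the matrix with range in $U$ such that $AN=A(ww^T)$. The pivot moves in this direction as far as feasibility allows.

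THEOREM A.1. *For all data near those of (7), and an open set of starting planes, these pivots generate non-degenerate basic solutions with strictly increasing values that converge to a non-optimal point.*

*Proof.* Let $e_0=(1,0,0)$. The feasible point $e_0e_0^T$ has value 0. Now prescribe $x_{11}=x_{22}=t$ and $x_{12}=-0.9t$, and solve the constraints for the other entries. For small $t>0$ this gives a positive definite feasible point of value $0.7t$. So, for all nearby data, no point near $e_0e_0^T$ is optimal.

Parametrize the planes near $U_1=\{v_2=0\}$ as $\{v_2=sv_1+uv_0\}$, and those near $U_2=\{v_1=0\}$ symmetrically. On $U_1$ the map $A$ is $(x_{00}+x_{11},\ x_{01}-\frac74x_{11},\ -x_{11})$, which is bijective. We have $x(U)=e_0e_0^T$ when $u=0$. Both $x_{11}$ and the determinant of $x(U)$ on $U$ equal $u(1+O(|s|+|u|))$. Hence $x(U)$ is a non-degenerate basic solution for small $s$ and small $u>0$.

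At $U_1$ we have $\pi=-q-f_2=-v_0v_2+\frac34v_2^2$, with eigenvalues $1,0,-\frac14$ and $w=(-\frac12,0,1)$. Also $N_{11}=-f_2(w)=\frac94$. Near $U_1$, the determinant of $x(U)-\theta N$ on $U$ therefore has a simple smooth root
$$\theta=\tfrac49u\,(1+O(|s|+|u|)).$$
Since $w\notin U$, this root is the step length when $u>0$. The next plane $\Phi(U)$ is spanned by $w$ and the range of the rank-one matrix $x(U)-\theta N$. Thus $\Phi$ is smooth near $U_1$, and $\Phi(U_1)=U_2$.

We compute the differential of $\Phi:(s,u)\mapsto(s',u')$. To first order, the new entry $x_{22}$ equals both $\theta$ and $u'$, so $u'=\frac49u$ to first order. For $u=0$,
$$\pi=-q-f_2+s\,(f_1-\tfrac74f_2)+O(s^2).$$
The terms of $f_1-\frac74f_2$ that involve $v_1$ are $v_0v_1+\frac94v_1v_2$. The eigenvector equation then gives
$$s'=w_1/w_2=(-\tfrac14+\tfrac98)s+O(s^2).$$
The differential is therefore triangular, with eigenvalues $\frac78$ and $\frac49$. The same holds at $U_2$ by symmetry.

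So, in a suitable norm, $\Phi\circ\Phi$ maps a small ball around $U_1$ into its interior and is a contraction there. This persists for nearby data. From any plane in this ball for which $x(U)\succeq0$ has rank 2, the iterates remain non-degenerate and close to $e_0e_0^T$, and the even and odd planes converge. Each pivot gains $\theta\,w^T\pi w>0$. The values are bounded, so $\theta\to0$, and the iterates converge to a single non-optimal point. □

The example also fits the inequality form $Bx\preceq b$ of [11]. Take $b=I$,
$$Bx=\operatorname{trace}(x)\,I+\begin{pmatrix}\langle f_1,x\rangle&\langle f_2,x\rangle\\ \langle f_2,x\rangle&-\langle f_1,x\rangle\end{pmatrix},$$
and $c=KI-q$ with $K$ large. This program is bounded and strictly feasible, with $c\succ0$. Along the run the slack matrix has negative definite reduced cost, so it never enters and the iterates are the same as above.
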